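# The Actual Order of Q-Step Methods for Smooth Systems of Equations Is Infinite or a Weak Perron Number

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a particular system an iterative method may converge faster than its nominal order, and its actual order need not be an integer. We study which numbers can occur. For a $C^\infty$ iteration on $\mathbb R^d$, let $c_n$ be the order of $n$ consecutive iterations at a fixed point, and let $\rho=\lim c_n^{1/n}$. If $\rho$ is finite, we prove that $c_n$ is comparable to $\rho^n$ and that $\rho$ is an algebraic integer of degree at most $d$ with no conjugate of larger modulus. This extends a theorem of Favre and Jonsson from two variables to any number. Conversely, if the dimension is free, every such number $\rho\ge2$ is the order of Newton's method on a polynomial system. The $q$-step methods of Argyros and George built on one or two Newton steps attain every Perron number from their nominal order on. In infinite-dimensional Banach spaces they attain every real number in that range. Examples are given at the end.

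***Keywords*:** multi-step method, order of convergence, computational order of convergence, Perron number, valuation, Banach space

## 1. Introduction

Methods for an equation

$$F(x)=0, \tag{1}$$

where $F$ maps an open subset of a Banach space $B_1$ into a Banach space $B_2$, are compared above all by their order of convergence. Building on Xiao and Yin [18], Argyros and George [1] studied the methods

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\qquad z_n^{(0)}=\varphi_1(x_n,y_n),\\
z_n^{(j)}&=z_n^{(j-1)}-\varphi(x_n,y_n)F(z_n^{(j-1)}),\quad j=1,\dots,q,\\
x_{n+1}&=z_n^{(q)},
\end{aligned}\tag{2}
$$

where $\varphi_1$ is an iteration of order $p\ge2$ and $\varphi$ approximates the inverse derivative. They prove convergence to a solution $x^*$ and leave the order to be read from the iterates, by means of the computational order of convergence (COC) or its approximate version (ACOC). This raises the question of what can be read off. The nominal order is only a lower bound. Example 3.1 gives two equations on which a third order method of type (2) has order $2+\sqrt3$.

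Write an iteration as $x_{n+1}=\Phi(x_n)$ with $\Phi(x^*)=x^*$, and let

$$c_n=\sup\{c:\ \|\Phi^n(x)-x^*\|=O(\|x-x^*\|^c)\text{ as }x\to x^*\}.$$

For smooth $\Phi$ this is the lowest degree in the Taylor series of $\Phi^n-x^*$. Since $c_{m+n}\ge c_mc_n$, the *actual order*

$$\rho=\lim_{n\to\infty}c_n^{1/n}=\sup_{n\ge1}c_n^{1/n}\in[1,\infty] \tag{3}$$

exists. A real algebraic integer $\rho\ge1$ is a *weak Perron number* if all its conjugates have modulus at most $\rho$. It is a *Perron number* if all its other conjugates have modulus less than $\rho$.

Our main result, Theorem 2.5, states that for every $C^\infty$ iteration on $\mathbb R^d$, the actual order is infinite or a weak Perron number of degree at most $d$. So the finite orders in each dimension form a discrete set, and numbers such as $5/2$ or $\pi$ never occur. Theorem 2.7 gives converses. It determines the finite orders of Newton's method completely. It also realizes every Perron number from the nominal order on for the basic methods of type (2), and shows that the arithmetic restriction disappears in Banach spaces. For rational iterations with algebraic coefficients and finite $\rho$, Proposition 2.8 shows that the geometric means of COC and ACOC tend to $\rho$ from almost every nearby initial point.

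Algebraic orders are familiar from methods with memory [17]. They are usually obtained as spectral radii, once the errors are known to satisfy monomial relations [14]. No such relations are assumed here, and cancellations may occur in every iteration. Bounds in terms of the number of evaluations, such as the recent proof of the Kung–Traub conjecture [6], concern the order guaranteed on all equations and not the order on a given one.

The closest earlier work is in complex dynamics, where $\rho$ is called the asymptotic attraction rate. Favre and Jonsson [10] proved that for dominant holomorphic germs in two variables, $\rho$ is a quadratic integer and $c_n$ is comparable to $\rho^n$. Gignac and Ruggiero [11, 12] refined this and treated surface singularities. These proofs use the fact that the relevant space of valuations is one-dimensional. For the related growth rate of degrees at infinity, Dang and Favre [7] proved algebraicity for proper polynomial maps under a spectral gap hypothesis, while for rational maps that rate can be transcendental [2]. We know of no earlier proof that $\rho$ is algebraic for general germs in three or more variables.

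We take from [7, 10] the idea of finding an invariant valuation and using its group of values. The new step is to perturb the iteration by generic errors of a high order $M$. The perturbed iteration always has an invariant valuation, and this valuation is stable enough to force the perturbed order to be a weak Perron number. By discreteness, the perturbed order equals $\rho$ for large $M$.

Section 2 contains the analysis, and Section 3 the examples.

## 2. Local convergence analysis

We use the following conditions on method (2).

(A₁) $B_1=B_2=\mathbb R^d$ with the maximum norm, $F(x^*)=0$, and $F'(x^*)$ is invertible.

(A₂) $F$ is $C^\infty$ near $x^*$, the maps $\varphi_1,\varphi$ are $C^\infty$ near $(x^*,x^*)$, and the step $x_n\mapsto z_n^{(0)}$ has order at least $2$ at $x^*$.

(A₃) The iteration map $\Phi$ is analytic at $x^*$.

(A₄) $x^*$ has algebraic coordinates, and the components of $\Phi$ are quotients of polynomials with real algebraic coefficients whose denominators do not vanish at $x^*$.

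Under (A₁) and (A₂), $\Phi$ is $C^\infty$ near $x^*$ and $c_1\ge2$. Conditions (A₃) and (A₄) are needed only for the error bound and for COC, respectively.

**Notation and known facts.** Let $R=\mathbb C[t_1,\dots,t_d]$, let $K$ be its field of fractions, and let $\mathfrak m=(t_1,\dots,t_d)$. By a *valuation* we mean a homomorphism $\nu:K^*\to\mathbb R$ that vanishes on $\mathbb C^*$ and satisfies $\nu(g+h)\ge\min(\nu(g),\nu(h))$ and $\nu(t_i)>0$ for all $i$. We put $\nu(0)=\infty$, $\mathcal O_\nu=\{g\in K:\nu(g)\ge0\}$, and $\nu(\mathfrak a)=\min_{g\in\mathfrak a}\nu(g)$ for an ideal $\mathfrak a\subset R$.

Valuations carry the topology of pointwise convergence, and inequalities between them are meant on $R$. We call $\nu$ *normalized* if $\nu(\mathfrak m)=1$. The order of vanishing at the origin, $\operatorname{ord}$, is the smallest normalized valuation.

A *model* is a projective birational morphism $\pi:X\to\mathbb C^d$ from a smooth variety that is an isomorphism outside the origin, makes $\mathfrak m$ locally principal, and has a simple normal crossing divisor as its reduced fibre over the origin. By Hironaka's theorem, any finitely many ideals containing powers of $\mathfrak m$ become locally principal on some model.

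A valuation $\nu$ has a center $\zeta$ on $X$, the scheme point whose local ring is dominated by $\mathcal O_\nu$. Let $y_1,\dots,y_j$ be local equations of the components of $\pi^{-1}(0)$ through $\zeta$. Let $\eta$ be the generic point of the component of their intersection through $\zeta$. Positive weights $w_1,\dots,w_j$ define the *monomial valuation* $\mu_w$, which assigns to a function the least weight of a monomial in its expansion at $\eta$. It is nonnegative on $\mathcal O_{X,\eta}\supset\mathcal O_{X,\zeta}$. Put $r_\pi\nu=\mu_w$ with $w_i=\nu(y_i)$.

We need three known facts. For the first two see [4, §1] and [15, §§3–4].

(V₁) $r_\pi\nu\le\nu$. If $\mathfrak a$ contains a power of $\mathfrak m$ and is locally principal on $X$, then $r_\pi\nu(\mathfrak a)=\nu(\mathfrak a)$.

(V₂) The map $r_\pi$ retracts the space of normalized valuations continuously onto a compact polyhedron $\Delta_\pi$.

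(V₃) Let $0\ne g\in R$ and let $c>0$ be rational. On a log resolution of $g$, take local coordinates $y$ in which $g$ and $\det(\partial t/\partial y)$ are units times $\prod y_i^{a_i}$ and $\prod y_i^{k_i}$. By definition, each element of the multiplier ideal $\mathcal J(g^c)\subset R$ is locally a regular multiple of $\prod y_i^{\lfloor ca_i\rfloor-k_i}$. The subadditivity theorem [8] gives $g^a\in\mathcal J(g^{a/b})^b$ for positive integers $a,b$.

**The perturbed iteration.** Let $f$ be a $d$-tuple of complex formal power series without constant terms, and put $c_n=\operatorname{ord}f^n$. Fix an integer $M\ge2$, and let $P$ be the part of $f$ of degree less than $M$. For real $L\ge1$ and $g\in R$ define

$$T_L\nu(g)=\min_\alpha\big\{\nu((\partial^\alpha g)\circ P)+L|\alpha|\,\nu(\mathfrak m)\big\},\qquad T=T_M. \tag{4}$$

This is the value of $g(P(t)+\xi)$ for the Gauss extension of $\nu$ that gives the new variables $\xi_1,\dots,\xi_d$ the weight $L\nu(\mathfrak m)$. Hence $T_L\nu$ is a valuation. Thickening a point in this way is a standard device in Berkovich geometry [3].

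The operator $T$ is order preserving and positively homogeneous. If $\nu$ takes its values in a subgroup of $\mathbb R$, then so does $T\nu$. For normalized $\nu$,

$$\operatorname{ord}\le T_L\nu\le L\operatorname{ord},\qquad T_L\nu(\partial_ig)\ge T_L\nu(g)-L. \tag{5}$$

The first inequality holds because $T_L\nu(t_i)\ge1$. For the second, take $|\alpha|=\operatorname{ord}g$ with $\partial^\alpha g(0)\ne0$. The third is immediate from (4).

**Lemma 2.1** *There are a normalized valuation $\nu$ and a number $\lambda=\lambda_M\ge1$ such that*

$$T\nu=\lambda\nu,\qquad \nu\le M\operatorname{ord},\qquad \nu(\partial_ig/g)\ge-M\quad(g\in K^*,\ 1\le i\le d). \tag{6}$$

**Proof.** Put $\widehat T_L\nu=T_L\nu/T_L\nu(\mathfrak m)$. This is continuous in $(L,\nu)$, because the minimum in (4) is over a finite set. By (5), $\widehat T_1$ is the constant map $\operatorname{ord}$.

For every model, $r_\pi\circ\widehat T_M:\Delta_\pi\to\Delta_\pi$ is therefore homotopic to a constant. Its Lefschetz number is $1$, so it has a fixed point $\mu$ [13, Theorem 2C.3]. By (V₁) and (5),

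$$\operatorname{ord}\le\mu\le\widehat T_M\mu\le M\operatorname{ord}.$$

Given a finite set $G\subset R\setminus\{0\}$, choose an integer $N>M\max_{g\in G}\operatorname{ord}g$. Choose a model on which all the ideals $(g)+\mathfrak m^N$, $g\in G$, are locally principal. By (V₁), the corresponding fixed point $\mu_G$ satisfies $\mu_G(g)=\widehat T_M\mu_G(g)$ for $g\in G$.

The normalized valuations below $M\operatorname{ord}$ form a compact set by Tychonoff's theorem. Any cluster point $\nu$ of the net $(\mu_G)$ satisfies $\widehat T_M\nu=\nu$. Put $\lambda=T\nu(\mathfrak m)\ge1$. The last inequality in (6) follows from (5) for polynomials. It extends to quotients because logarithmic derivatives are additive. ∎

**Lemma 2.2** *For every $n\ge1$,*

$$\min(c_n,M)\le\lambda_M^n\le Mc_n. \tag{7}$$

**Proof.** Put $\omega_n=T^n\operatorname{ord}$. We claim that for $g\in R$,

$$\min(\operatorname{ord}(g\circ f^n),M)\le\omega_n(g)\le\operatorname{ord}(g\circ f^n). \tag{8}$$

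This is clear for $n=0$. Assume it for $n$, and write $f^{n+1}=P\circ f^n+e$. Then $\operatorname{ord}e\ge Mc_n\ge M\omega_n(\mathfrak m)\ge M$. Each term of

$$g\circ f^{n+1}=\sum_\alpha\frac1{\alpha!}\big((\partial^\alpha g)\circ P\circ f^n\big)\,e^\alpha$$

has order at least $\omega_{n+1}(g)$, which gives the upper bound for $n+1$. For the lower bound,

$$\omega_{n+1}(g)\ge\min(\omega_n(g\circ P),M)\ge\min(\operatorname{ord}(g\circ P\circ f^n),M)=\min(\operatorname{ord}(g\circ f^{n+1}),M).$$

This proves (8). Applying $T^n$ to $\operatorname{ord}\le\nu\le M\operatorname{ord}$ gives $\omega_n(\mathfrak m)\le\lambda^n\le M\omega_n(\mathfrak m)$. Now use (8) for the coordinate functions. ∎

The value group of $\nu$ need not be finitely generated. We therefore approximate $\nu$ by discrete valuations whose whole orbits stay close to it.

Choose $u_1,\dots,u_s\in\mathcal O_\nu$ whose residues form a transcendence basis of the residue field of $\nu$ over $\mathbb C$. Here $0\le s\le d$. Put $K_0=\mathbb C(u_1,\dots,u_s)$. Then $\nu$ vanishes on $K_0^*$, and its residue field is algebraic over $K_0$. For $0<\varepsilon<1$ let

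$$\mathcal N_\varepsilon=\{\text{valuations }\mu:\ (1-\varepsilon)\nu\le\mu\le\nu,\ \ \mu=0\text{ on }K_0^*\}.$$

The first half of the next proof adapts the uniform approximation argument of Ein, Lazarsfeld and Smith [9].

**Lemma 2.3** *Each $\mathcal N_\varepsilon$ contains a valuation with values in $D^{-1}\mathbb Z$ for some positive integer $D$.*

**Proof.** Let $0\ne g\in\mathfrak m$. On a log resolution of $g$, take algebraic coordinates as in (V₃) at a closed point in the closure of the center of $\nu$. The local ring at that point lies in $\mathcal O_\nu$. With $J=\det(\partial t/\partial y)$ we have

$$(y_1\cdots y_dJ)^{-1}=\det(\partial_jy_i/y_i),$$

so (6) gives $\nu(y_1\cdots y_dJ)\le dM$. Consequently

$$\nu(\mathcal J(g^c))\ge\sum_i(ca_i-1-k_i)\nu(y_i)\ge c\,\nu(g)-dM. \tag{9}$$

Choose $\tau>0$ with $\tau/(\tau+dM)>1-\varepsilon$. The ideal $\mathfrak a=\{h\in R:\nu(h)\ge\tau\}$ contains a power of $\mathfrak m$. If $a/b\ge(\tau+dM)/\nu(g)$, then (9) and (V₃) give $g^a\in\mathfrak a^b$. Any valuation $\mu$ with $\mu(\mathfrak a)\ge\tau$ then has $\mu(g)\ge\tau b/a$. Letting $a/b$ decrease to its bound, we obtain

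$$\mu(\mathfrak a)\ge\tau\quad\Longrightarrow\quad\mu\ge\frac{\tau}{\tau+dM}\,\nu. \tag{10}$$

Write $u_i=p_i/q_i$ with $p_i,q_i\in R$, and take an integer $N$ larger than all $\nu(q_i)$. Choose a model $X$ on which $\mathfrak a$ and the ideals $(p_i,q_i)+\mathfrak m^N$ are locally principal. Let $\zeta$ be the center of $\nu$ on $X$.

A generator of $(p_i,q_i)+\mathfrak m^N$ at $\zeta$ has value $\nu(q_i)$. Hence $q_i$ is also a generator, and $u_i\in\mathcal O_{X,\zeta}$. Every nonzero element of $\mathbb C[u_1,\dots,u_s]$ thus lies in $\mathcal O_{X,\zeta}$ and has value zero, so it is a unit there. It follows that all the monomial valuations $\mu_w$ attached to $\zeta$ vanish on $K_0^*$.

By (V₁) and (10), $\frac{\tau}{\tau+dM}\nu\le r_\pi\nu\le\nu$. Lowering the weights of $r_\pi\nu$ to sufficiently close rational numbers gives the required valuation. ∎

**Lemma 2.4** *The number $\lambda_M$ is a weak Perron number of degree at most $d$.*

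**Proof.** Let $W\subset\mathbb R$ be the $\mathbb Q$-span of the values of $\nu$. Elements of $K$ with $\mathbb Q$-independent values are algebraically independent, so $m=\dim_{\mathbb Q}W\le d$. Since $T\nu=\lambda\nu$ takes its values in $W$, we have $\lambda W\subset W$. Hence $\lambda$ is algebraic of degree at most $d$.

Choose $g_1,\dots,g_m\in R$ whose values form a basis of $W$. Define a rational matrix $A$ by $\lambda\nu(g_i)=\sum_jA_{ij}\nu(g_j)$. It has the same minimal polynomial as $\lambda$. For a valuation $\mu$, put $v(\mu)=(\mu(g_i))_{i\le m}$.

For fixed $h\in K^*$, the value $\mu(h)$ tends to $\nu(h)$ uniformly over $\mu\in\mathcal N_\varepsilon$ as $\varepsilon\to0$. We use this in three steps.

*Step 1. Let $B\subset\mathcal O_\nu$ be a finitely generated $K_0$-algebra. For small $\varepsilon$, every $\mu\in\mathcal N_\varepsilon$ is nonnegative on $B$ and vanishes on the same elements of $B$ as $\nu$.*

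Each generator $b$ of $B$ satisfies $\nu(Q(b))>0$ for some monic polynomial $Q$ over $K_0$. For small $\varepsilon$ also $\mu(Q(b))>0$. Since $\mu$ vanishes on $K_0^*$, this forces $\mu(b)\ge0$.

The ideal $\mathfrak p=\{b\in B:\nu(b)>0\}$ is maximal, because $B/\mathfrak p$ is a domain algebraic over $K_0$. For small $\varepsilon$, $\mu$ is positive on a finite set of generators of $\mathfrak p$. The proper ideal $\{b\in B:\mu(b)>0\}$ then contains $\mathfrak p$, and so equals it.

*Step 2. For small $\varepsilon$, every $\mu\in\mathcal N_\varepsilon$ satisfies $v(T\mu)=Av(\mu)$.*

Let $\ell_\mu:W\to\mathbb R$ be the $\mathbb Q$-linear map with $\ell_\mu(\nu(g_i))=\mu(g_i)$. Given $h\in K^*$, some product $h^a\prod g_i^{a_i}$ with integer exponents and $a\ge1$ has $\nu$-value zero. By Step 1 it has $\mu$-value zero for small $\varepsilon$, and then $\mu(h)=\ell_\mu(\nu(h))$.

Apply this to the $t_j$ and to the finitely many nonzero polynomials $(\partial^\alpha g_i)\circ P$. For small $\varepsilon$, the map $\ell_\mu$ preserves the order of any prescribed finite subset of $W$. So it commutes with the minima that define $\nu(\mathfrak m)$ and $T\nu(g_i)$. Therefore

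$$T\mu(g_i)=\ell_\mu(T\nu(g_i))=\ell_\mu(\lambda\nu(g_i))=\sum_jA_{ij}\mu(g_j).$$

*Step 3. For small $\varepsilon$, the operator $\lambda^{-1}T$ maps $\mathcal N_\varepsilon$ into itself.*

The two inequalities defining $\mathcal N_\varepsilon$ are preserved, because $T$ is order preserving and homogeneous. It remains to show that $T\mu$ vanishes on $K_0^*$.

Say $\nu(t_1)=1$. The proof of Step 2 gives $\mu(t_1)=\mu(\mathfrak m)$. Let $\tilde\mu$ be the extension of $\mu$ to $K(\xi)$ that assigns to a polynomial in $\xi$ the least value of its coefficients, and define $\tilde\nu$ likewise. Then $T\mu=\tilde\mu\circ\chi$ and $T\nu=\tilde\nu\circ\chi$, where

$$\chi:K\to K(\xi),\qquad\chi(g)=g(P(t)+t_1^M\xi).$$

Since $\tilde\nu(\chi(u_i))=0$, we can write $\chi(u_i)=b_i/b_0$ with $b_0,\dots,b_s\in\mathcal O_\nu[\xi]$ and $\tilde\nu(b_0)=0$. Let $B$ be the $K_0$-algebra generated by the coefficients of these polynomials. By Step 1, for small $\varepsilon$ the extensions $\tilde\mu$ and $\tilde\nu$ vanish on the same elements of $B[\xi]$.

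For any nonzero complex polynomial $Q$ in $s$ variables, both $b_0$ and $b_0^{\deg Q}\chi(Q(u))$ lie in $B[\xi]$ and have $\tilde\nu$-value zero. Hence $T\mu(Q(u))=0$, as required.

*Conclusion.* Fix $\varepsilon$ so that Steps 2 and 3 apply, and take $\mu$ from Lemma 2.3. Then $v=v(\mu)$ is a nonzero rational vector. Since $\lambda^{-n}T^n\mu\in\mathcal N_\varepsilon$ for all $n$,

$$A^nv=v(T^n\mu)\in D^{-1}\mathbb Z^m,\qquad\|A^nv\|\le\lambda^n\|v(\nu)\|.$$

The map $Q(\lambda)\mapsto Q(A)v$, where $Q$ runs over rational polynomials, is well defined and injective on the field $\mathbb Q(\lambda)$. It sends $\mathbb Z[\lambda]$ into $D^{-1}\mathbb Z^m$. So $\mathbb Z[\lambda]$ is a finitely generated group, and $\lambda$ is an algebraic integer.

Let $\lambda'$ be a conjugate of $\lambda$. The map $Q(A)v\mapsto Q(\lambda')$ is $\mathbb Q$-linear on a subspace of $\mathbb Q^m$, so it is bounded by a multiple of the norm. Thus $|\lambda'|^n\le C\lambda^n$ for all $n$, and $|\lambda'|\le\lambda$. ∎

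We can now state the main result.

**Theorem 2.5** *Let $\Phi$ be a $C^\infty$ map from a neighbourhood of $x^*\in\mathbb R^d$ into $\mathbb R^d$ with $\Phi(x^*)=x^*$. If its actual order $\rho$ is finite, then $\rho$ is a weak Perron number of degree at most $d$, and there is an integer $M$ such that*

$$\rho^n/M\le c_n\le\rho^n\qquad(n\ge1). \tag{11}$$

*The same holds for every $d$-tuple $f$ of complex formal power series without constant terms, with $c_n=\operatorname{ord}f^n$.*

**Proof.** Passing to the Taylor series of $\Phi(x^*+t)-x^*$ reduces the first statement to the second. Taking $n$-th roots in (7) gives $\lambda_M\le\rho$. It also gives $\lambda_M\ge c_n^{1/n}$ whenever $M\ge c_n$. Hence $\lambda_M\to\rho$.

By Lemma 2.4, the minimal polynomial of $\lambda_M$ is monic with integer coefficients, has degree at most $d$, and has all its roots in the disc of radius $\rho$. There are only finitely many such polynomials. So $\lambda_M=\rho$ for large $M$, and (11) follows from (7) and (3). ∎

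**Corollary 2.6** *Suppose that method (2) satisfies (A₁) and (A₂) and has finite actual order $\rho$.*

*(a) The order $\rho$ is a weak Perron number of degree at most $d$. If it exceeds a positive integer $j$, then $\rho\ge j+(2j+1)^{1-d}$.*

*(b) If (A₃) also holds, there are $r>0$ and $M$ such that*

$$\|x_n-x^*\|\le r\big(\|x_0-x^*\|/r\big)^{\rho^n/M}\qquad(\|x_0-x^*\|<r,\ n\ge1). \tag{12}$$

*No bound of this form holds with a larger number in place of $\rho$.*

**Proof.** (a) The first statement is Theorem 2.5. Suppose that $j<\rho<j+1$. The product of the conjugates of $\rho-j$ is a nonzero integer, and each conjugate has modulus less than $2j+1$. This gives the second statement.

(b) Put $x^*=0$. Since $c_1\ge2$, the map $\Phi$ extends to a holomorphic self-map of a complex polydisc $\|z\|<r$. The Schwarz lemma gives $\|\Phi^n(z)\|\le r(\|z\|/r)^{c_n}$, and (12) follows from (11). A bound of the same form with constants $\rho',M'$ implies $c_n\ge\rho'^n/M'$, so $\rho'\le\rho$. ∎

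For the converse we consider Newton's method, and method (2) with $q\ge1$ and

$$
\begin{gathered}
\varphi_1(x,y)=y\quad(p=2)\qquad\text{or}\qquad\varphi_1(x,y)=y-F'(y)^{-1}F(y)\quad(p=4),\\
\varphi(x,y)=\theta F'(x)^{-1}+(1-\theta)F'(y)^{-1},\qquad\theta\ne0.
\end{gathered}\tag{13}
$$

The choice $p=2$, $\theta=1$ is the classical frozen derivative method. The operator displayed in [1] simplifies to the case $\theta=1/2$. With that operator the guaranteed order is $p+q$, and not the value $p+2q$ quoted there from [18], as the next proof shows.

**Theorem 2.7** *(a) The finite actual orders of Newton's method at nonsingular zeros of $C^\infty$ systems, over all finite dimensions, are exactly the weak Perron numbers $\rho\ge2$. Each is attained by a polynomial system with integer coefficients.*

*(b) Under (A₁) and (A₂), method (2), (13) has actual order at least $p+q$. Every Perron number $\rho\ge p+q$ is its actual order on some polynomial system with integer coefficients.*

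*(c) For continuous polynomial operators on Banach spaces, Newton's method attains every real order $\rho\ge2$ at a nonsingular zero, and method (2), (13) attains every real order $\rho\ge p+q$.*

**Proof.** Newton's method has order at least $2$. Each correction in (2), (13) adds at least $1$, because $I-\varphi(x,y)F'(x^*)=O(\|x-x^*\|)$. Together with Theorem 2.5, this gives the stated restrictions.

For $F(x)=x-x^2$, a Newton step is $x\mapsto-x^2(1+o(1))$, and a correction is $z\mapsto-2\theta xz(1+o(1))$. So the orders $2$ and $p+q$ are attained. From now on let $\rho$ be larger than these values.

*Choice of weights.* For Newton's method we need a nonempty bounded set $S\subset[1,\infty)$ with the following property, where summands may be repeated.

(N) For each $w\in S$, the number $\rho w$ is a sum of at least two elements of $S$.

For method (2), (13) put

$$\gamma=\frac{\rho-1}{q+1}\quad(p=2),\qquad\gamma=\frac{2(\rho-1)}{\rho+q+2}\quad(p=4),\qquad\psi(w)=\rho(w-1)+\gamma. \tag{14}$$

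Then $\gamma>1$, and we need a bounded set $S$ with the following property.

(Q) $\{1,\gamma\}\subset S\subset\{1\}\cup[\gamma,\infty)$, and for each $w\in S$ the number $\psi(w)$ is a nonempty sum of elements of $S\setminus\{1\}$.

For (c), take $S=[1,2)$ and $S=\{1\}\cup[\gamma,2\gamma)$, respectively. For (a) and (b) the set must be finite. We use two observations, the second in the spirit of Lind [16].

First, let $\Sigma$ be an additive monoid generated by finitely many positive numbers, all at most $C$, and let $N>0$. The set $\Sigma_N=\Sigma\cap[N,2N+C)$ is finite, and every element of $\Sigma\cap[N,\infty)$ is a sum of elements of $\Sigma_N$. Indeed, if a sum of generators is at least $2N+C$, split off its first partial sum that reaches $N$, and repeat.

Second, let $\sigma>1$ be a Perron number and let $\Lambda=D^{-1}\mathbb Z[\sigma]$. This is a lattice in $V=\mathbb Q(\sigma)\otimes\mathbb R$, whose coordinates are the real and complex embeddings. Let $e\in V$ have coordinate $1$ at the given real embedding and $0$ at the others. Take a rational polyhedral cone with $e$ in its interior, on which the first of these coordinates is positive away from the origin. By Gordan's lemma, its lattice points form a finitely generated monoid $\Sigma\subset[0,\infty)$. If $a,b\in\mathbb Q(\sigma)$ and $a>0$, then the direction of $a\sigma^k+b$ in $V$ tends to that of $e$. So any such sequence in $\Lambda$ eventually lies in $\Sigma$.

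For (a), some power $\sigma=\rho^h$ is a Perron number [5]. For each generator $w$ of the corresponding $\Sigma$, choose $k\ge1$ with $\rho^kw\in\Sigma$, and adjoin $\rho w,\dots,\rho^{k-1}w$ to the generators. The enlarged monoid $\Sigma'$ satisfies $\rho\Sigma'\subset\Sigma'$. Then $S=\Sigma'_N$ satisfies (N) as soon as $N\ge1$ and $\rho N\ge2N+C$.

For (b), take $\sigma=\rho$ and choose $D$ with $\gamma\in\Lambda$. Then $\psi(\Lambda)\subset\Lambda$ and

$$\psi^k(w)=(w-w_*)\rho^k+w_*,\qquad w_*=\frac{\rho-\gamma}{\rho-1}<1.$$

For each $w\in\{1,\gamma\}\cup\Sigma_\gamma$, choose $k\ge1$ with $\psi^k(w)\in\Sigma$, and put $w,\psi(w),\dots,\psi^{k-1}(w)$ into $S$. Since $\psi\ge\gamma$ on $[1,\infty)$, this finite set satisfies (Q).

*The equation.* On $\ell^\infty(S)$ give the variable $x_w$ the weight $w$. Let $F(x)=x-g(x)$ and $x^*=0$, where $g$ is defined as follows.

- In case (N), $g_w$ is a monomial of degree at least $2$ and weight $\rho w$.
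- In case (Q), $g_w=x_1h_w$, where $h_w$ is a monomial of weight $\psi(w)$ not involving $x_1$. In particular, $h_1=x_\gamma$.

The degrees are bounded, so $F$ is a continuous polynomial operator, and $F'(0)=I$. Let $A$ be the matrix of exponents of $g$, and put $v^0_w=w$.

For a bounded vector $b$ and $\varepsilon\to0^+$, write $z\lesssim b$ if $\|z\|_b=\sup_w\varepsilon^{-b_w}|z_w|$ stays bounded. Write $z\approx b$ if, in addition, $\inf_w\varepsilon^{-b_w}|z_w|$ stays bounded away from zero. We shall prove

$$x\lesssim v^0\ \Rightarrow\ \Phi(x)\lesssim\rho v^0,\qquad x\approx v^0\ \Rightarrow\ \Phi(x)\approx\rho v^0. \tag{15}$$

These implications can be iterated by replacing $\varepsilon$ with $\varepsilon^\rho$. Let $\bar w=\sup S$. Applying the first to all $x$ with $\|x\|\le\varepsilon^{\bar w}$, and the second to $x_w=\varepsilon^w$, gives $\rho^n/\bar w\le c_n\le\bar w\rho^n$. So (15) proves the theorem.

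We use the identity

$$z-F'(x)^{-1}F(z)=(I-g'(x))^{-1}\big(g(z)-g'(x)z\big), \tag{16}$$

and the fact that $x\lesssim v$ and $z\lesssim b$ imply $g'(x)z\lesssim Av+\inf_l(b_l-v_l)$.

*A Newton step.* Suppose that $x\lesssim v$ and $\inf(Av-v)>0$. The vector $g(x)-g'(x)x$ has components $(1-\deg g_w)g_w(x)$. The operator $g'(x)$ has norm $o(1)$ with respect to $\|\cdot\|_{Av}$. By (16), the Newton iterate is $\lesssim Av$, and it is $\approx Av$ if $x\approx v$. In case (N) we have $Av^0=\rho v^0$, which proves (15).

*A correction.* In case (Q) put $v^1=Av^0=\psi+1$ and $v^2=Av^1$. The vector $\delta=v^1-v^0$ has components $\delta_w=(\rho-1)(w-1)+\gamma$, and

$$(v^2-v^1)_w=(A\delta)_w\ge\delta_1+\delta_\gamma=(A\delta)_1.$$

So the preceding paragraph applies to the first two Newton steps, which have exponents $v^1$ and $v^2$. Call $b$ *admissible* if

$$b\ge v^1,\qquad b_w-w\ge b_1-1+(\rho-1)(\gamma-1)\quad(w\ne1).$$

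Both $v^1$ and $v^2$ are admissible. If $b$ is admissible, then so is $b^+=\psi+b_1=v^1+(b_1-1)$.

Let $x\lesssim v^0$, $y\lesssim v^1$ and $z\lesssim b$, with $b$ admissible. We have

$$\big(g(z)-g'(x)z\big)_w=-h_w(x)z_1-x_1h_w'(x)z+z_1h_w(z).$$

The first term is $O(\varepsilon^{b_w^+})$, and it has exactly this size if $x\approx v^0$ and $z\approx b$. By admissibility, the other two terms are $o(\varepsilon^{b^+_w})$ uniformly in $w$.

The entries of $g'$ are zero or multiples of nonconstant monomials, and $v^1\ge v^0+\gamma$. Hence $g(z)-g'(y)z\lesssim b^++\gamma$. Both $g'(x)$ and $g'(y)$ have norm $O(\varepsilon^\gamma)$ with respect to $\|\cdot\|_{b^+}$.

The correction is $\theta$ times (16) plus $1-\theta$ times the same expression with $y$ in place of $x$. It is therefore $\lesssim b^+$. Since $\theta\ne0$, it is $\approx b^+$ when $x\approx v^0$ and $z\approx b$.

Because $b_1^+=b_1+\gamma$, the exponent of the $w$-th component after $q$ corrections is $\rho(w-1)+\beta+q\gamma$. Here $\beta=v_1^1=\gamma+1$ for $p=2$, and $\beta=v_1^2=\rho(\gamma-1)+2\gamma+2$ for $p=4$. By (14), $\beta+q\gamma=\rho$ in both cases. This proves (15). ∎

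Finally we relate $\rho$ to the quantities computed in practice. With $L_n=-\ln\|x_n-x^*\|$, the COC is

$$\xi_n=\frac{L_{n+1}-L_n}{L_n-L_{n-1}}.$$

The ACOC is obtained by using $-\ln\|x_{n+1}-x_n\|$ in place of $L_n$. Condition (A₄) holds, for instance, for Newton's method and for (13) with rational $\theta$, whenever $F$ is a polynomial system with rational coefficients satisfying (A₁).

**Proposition 2.8** *Suppose that (A₁), (A₂) and (A₄) hold and that $\rho<\infty$. For almost every $x_0$ near $x^*$,*

$$\lim_{n\to\infty}L_n^{1/n}=\lim_{n\to\infty}(\xi_1\cdots\xi_n)^{1/n}=\rho,$$

*and likewise for the ACOC. For these initial points, if the COC or the ACOC converges, its limit is $\rho$.*

**Proof.** Translate $x^*$ to $0$. After replacing $\Phi(x)$ by $\Phi(Nx)/N$ for a suitable integer $N$, all Taylor coefficients of $\Phi$ are integers of a number field $E$. Choose $r<1$ so that $\Phi$ and all its conjugate maps are holomorphic for $\|z\|<r$ and have norm at most $\|z\|/4$ there.

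Let $a\ne0$ be a coefficient of degree $c_n$ in a component $h_n$ of $\Phi^n$. By Cauchy's inequality, its conjugates have modulus at most $r^{-c_n}$. Their product is a nonzero integer, so $|a|\ge r^{[E:\mathbb Q]c_n}$. By Cauchy's inequality again, the negative plurisubharmonic function $U_n=c_n^{-1}\ln|h_n|$ is at least $-C$ at some point with $\|z\|\le r/4$. Here and below the constants do not depend on $n$.

Poisson's inequality bounds the mean of $|U_n|$ on the torus of radius $r/2$. So $U_n\ge-C'$ at some point of that torus whose arguments all lie in $[\pi/4,3\pi/4]$. At this point apply Poisson's inequality in each variable, for the upper half-disc of radius $3r/4$. The harmonic measures have densities bounded below on $[-r/4,r/4]$. Therefore

$$\int_{[-r/4,r/4]^d}|U_n|\le C''.$$

By the Borel–Cantelli lemma, almost every $x_0$ in this cube has $L_n\le n^2c_n\le n^2\rho^n$ for large $n$. Together with (12), this gives $L_n^{1/n}\to\rho$.

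Since $L_{n+1}\ge2L_n-O(1)$, the difference $L_{n+1}-L_n$ is comparable to $L_{n+1}$. The product $\xi_1\cdots\xi_n$ equals $(L_{n+1}-L_n)/(L_1-L_0)$, which gives the second limit. The same argument applies to the ACOC, because $-\ln\|x_{n+1}-x_n\|$ is strictly increasing and equals $L_n+O(1)$. ∎

**Remark 2.9** For method (2), (13), the set of finite orders contains the Perron numbers in $[p+q,\infty)$ and is contained in the weak Perron numbers in that interval. We have not decided whether a weak Perron number that is not a Perron number can occur when $q\ge1$.

## 3. Numerical examples

All orders below are exact.

**Example 3.1** Let $B_1=B_2=\mathbb R^2$, $x^*=(0,0)$ and

$$F(u,v)=(u-uv,\ v-uv^2).$$

This is the system from the proof of Theorem 2.7 with $S=\{1,\gamma\}$ and $\psi(\gamma)=2\gamma$, that is, $\gamma=\rho/(\rho-1)$. By (14), the actual order of method (2), (13) is the larger root of

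$$\rho^2-(q+3)\rho+1=0\quad(p=2),\qquad\rho^2-(q+6)\rho+2=0\quad(p=4).$$

For $q=1$ the nominal orders are $3$ and $5$. The actual orders are $2+\sqrt3\approx3.732$ and $(7+\sqrt{41})/2\approx6.702$.

**Example 3.2** On $\mathbb R^d$, $d\ge2$, let

$$F(t)=(t_1-t_2^2,\ \dots,\ t_{d-1}-t_d^2,\ t_d-t_1^3).$$

With $\rho=(3\cdot2^{d-1})^{1/d}$, the weights $(\rho/2)^{i-1}$ put this system in case (N). So Newton's method has actual order $\rho$ at the origin. By Eisenstein's criterion at the prime $3$, the number $\rho$ has degree $d$. All its conjugates have modulus $\rho$. Thus the degree bound in Theorem 2.5 is sharp, and the word "weak" cannot be omitted.

**Example 3.3** Theorem 2.5 also covers methods with memory, provided that the update of the stored points is a $C^\infty$ map. For $F(x)=x+x^2$, the secant method is

$$\Phi(u,v)=\Big(v,\ \frac{uv}{1+u+v}\Big).$$

The $c_n$ are Fibonacci numbers, and $\rho=(1+\sqrt5)/2$. More generally, a smooth stationary method for a scalar equation that stores $d$ points has actual order either infinite or a weak Perron number of degree at most $d$.

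**Example 3.4** The hypotheses of Theorem 2.5 cannot simply be dropped.

- For $F(x)=x+|x|^\rho$ with any real $\rho\ge2$, the derivative is Lipschitz near $0$, and Newton's method has actual order $\rho$. So conditions on the first derivative alone impose no arithmetic restriction.
- By Theorem 2.7(c), there is a polynomial operator on a Banach space for which Newton's method has actual order $\pi$.
- For $F(u,v)=(u,v-u^2)$, Newton's method reaches the solution in at most two steps, so $\rho=\infty$.
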